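\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\err}{\mathrm{err}}
\newcommand{\mis}{\widehat{\mathrm{mis}}}
\newcommand{\size}{\widehat{\mathrm{size}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\pfstep}[1]{\par\medskip\noindent\textbf{#1}\par\smallskip}

\title{The Price of Derandomizing Online Conformal Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
OLCP-Hedge, due to Lai and Raskutti, combines $K$ online localized conformal predictors (OLCP) by sampling one of them, and its guarantees hold in expectation over the draw. We determine what this randomness is worth on worst-case streams with bounded set sizes. Each expert is assumed to keep its miscoverage target $\alpha\le1/2$ on every time interval, up to an error sublinear in the horizon. No mixture is assumed feasible on every round. For deterministic procedures that match the average size of the best expert, the optimal miscoverage is $\sqrt{2\alpha}$, up to $1/(2K)$. With $N$ equally likely random seeds it is $\sqrt{2\alpha/N}$ for $N\le1/(2\alpha)$ and $\alpha+1/(2N)$ for larger $N$, up to $1/K$. We find the trade-off for every size ratio $b\ge1$, up to $b/K$. For every $K$, nominal coverage costs a size ratio of exactly $1+(K-1)/N$. The lower bounds allow arbitrary measurable outputs. Their experts are actual runs of OLCP with any $K$ distinct bandwidths, an exponential kernel on one unstandardized covariate, a long enough window and a small enough step size.
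\end{abstract}

\section{Introduction}

An online conformal method usually has a tuning parameter, and it is natural to run several values in parallel and combine the resulting prediction sets. Given a stream $\{(X_t,Y_t)\}_{t=1}^T$ and expert sets $C_{t,1},\dots,C_{t,K}$, each with long-run miscoverage $\alpha$, we seek sets $\widehat C_t$ such that
\begin{equation}\label{eq:goal}
\frac1T\sum_{t=1}^T\one\{Y_t\notin\widehat C_t\}\le m+o(1),
\qquad
\frac1T\sum_{t=1}^T|\widehat C_t|\le b\,\min_i\frac1T\sum_{t=1}^T|C_{t,i}|+o(1).
\end{equation}
The ideal is $(b,m)=(1,\alpha)$, which means the size of the best expert at nominal coverage.

Lai and Raskutti \cite{lai} study this problem for the bandwidth of online localized conformal prediction (OLCP). Their two guarantees are of different kinds. OLCP is deterministic, and its coverage identity holds on every stream. Their aggregator, OLCP-Hedge, publishes the set of a randomly drawn expert, and its size and coverage bounds hold in expectation.

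One would like to remove the draw. It makes the output depend on a seed, and it gives no protection when the outcome can react to the published set. There are also reasons to think it can be removed. An aggregator sees all the sizes before it acts, the OLCP sets are nested, and each expert corrects its own errors. We show that derandomization nevertheless has a large cost, and we compute that cost.

We measure randomness by the number $N$ of equally likely seeds, so $N=1$ is the deterministic case. For $\alpha\le1/2$, bounded sizes and experts that are calibrated on every time interval, we prove the following.
\begin{itemize}
\item No procedure with $N$ seeds and size ratio $b$ can guarantee miscoverage below $m_N(b)-b/K$, for an explicit function $m_N$ with $m_1(1)=\sqrt{2\alpha}$ (Theorem~\ref{thm:lower}). The procedure may use the data in any way and output any measurable set.
\item The hard experts are OLCP runs with any prescribed distinct bandwidths. We use the exponential kernel on a raw scalar covariate, a long window and a small step size. The boundary corrections in the coverage identity of \cite{lai} are all zero.
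\item A voting rule, Sweep-Vote, attains $m_N(b)$ for every $K$, whether or not the expert sets are nested (Theorem~\ref{thm:upper}). For $N=1$ it improves on the guarantee of fixed-threshold voting at every $b$.
\item The smallest size ratio compatible with miscoverage $\alpha$ is exactly $1+(K-1)/N$ (Theorem~\ref{thm:valid}). For deterministic procedures it is $K$.
\end{itemize}

\section{Problem setup and related work}\label{sec:setup}

On round $t$ the covariate $X_t$ and the measurable expert sets $C_{t,i}\subseteq\mathcal Y$ are revealed, a set is output, and then $Y_t$ is revealed. The size $|\cdot|$ is a measure on $\mathcal Y$. Throughout, $\alpha\in(0,1/2]$, $K\ge2$, $N\ge1$ and $b\ge1$. Put
\[
\omega_{t,i}=|C_{t,i}|,\qquad \err_{t,i}=\one\{Y_t\notin C_{t,i}\},\qquad
\omega^\star=\min_i\frac1T\sum_{t=1}^T\omega_{t,i},
\]
and let $\omega_t$ and $e_t$ be the vectors of sizes and errors.

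\paragraph{Procedures with $N$ seeds.}
An \emph{$N$-procedure} consists of $N$ deterministic online procedures, called branches, which may know $T$ and all parameters. Branch $n$ outputs a measurable set $\widehat C_t^{(n)}$, and a uniformly random branch is published. The expectations of the two averages in \eqref{eq:goal} are
\[
\mis=\frac1{NT}\sum_{t=1}^T\sum_{n=1}^N\one\{Y_t\notin\widehat C_t^{(n)}\},
\qquad
\size=\frac1{NT}\sum_{t=1}^T\sum_{n=1}^N|\widehat C_t^{(n)}|.
\]
With $N=2^s$ this covers every procedure that uses $s$ fair bits in total. Redrawing the branch on each round leaves both expectations unchanged. The model therefore also covers $s$ fresh bits per round, provided past draws are not reused.

\paragraph{Online localized conformal prediction (OLCP).}
OLCP \cite{lai} joins the localized quantiles of \cite{guan} to the level update of \cite{aci}. Our lower bounds use the following instance, which we call a \emph{bandwidth pool}. Let $\mathcal X=\mathbb R$, let $\mathcal Y=[0,1]$ with Lebesgue measure, and use the score $s(x,y)=|y|$. Expert $i$ has bandwidth $h_i>0$. It gives each of the last $R$ scores $S_j$ a weight proportional to $\exp(-|X_t-X_j|/h_i)$, forms their weighted distribution function $F_{t,i}$, and outputs
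\[
C_{t,i}=\bigl\{y\in\mathcal Y:\ |y|\le\inf\{q:F_{t,i}(q)\ge1-\alpha_{t,i}\}\bigr\}.
\]
Its output at $t=1$ is arbitrary. As in the implementation in \cite{lai}, each expert has its own level, with $\alpha_{1,i}=\alpha$ and
\[
\alpha_{t+1,i}=\Pi_{[0,1]}\bigl(\alpha_{t,i}+\gamma(\alpha-\err_{t,i})\bigr).
\]
Let $L_{t,i}$ and $U_{t,i}$ be the amounts clipped at $0$ and at $1$. Telescoping the update as in \cite[Proposition~3.1]{lai} gives, on every time interval $I$,
\begin{equation}\label{eq:cal}
\sum_{t\in I}(\err_{t,i}-\alpha)\le\frac1\gamma\Bigl(1+\sum_{t\in I}L_{t,i}\Bigr).
\end{equation}

\paragraph{Randomized aggregation.}
OLCP-Hedge builds on \cite{sinha}. It has $\widetilde O(\sqrt T)$ expected size regret and excess miscoverage if some mixture $u$ satisfies $\langle e_t,u\rangle\le\alpha$ on every round \cite[Assumption~B and Theorem~3.2]{lai}. A bandwidth pool violates this assumption as soon as one score exceeds all scores in its window, since every expert then errs. We work instead with \eqref{eq:cal}. Under interval bounds of this type, Blum and Shao \cite{blum} show that a randomized algorithm that rarely switches experts has sublinear regret in one loss and sublinear excess in another. With unlimited randomness, $(b,m)=(1,\alpha)$ is thus attainable.

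\paragraph{Voting.}
The closest deterministic guarantees are those of Gasparin and Ramdas \cite[Theorems~2.4 and~2.8]{vote}. For $b>1$, the set of points in more than a fraction $1/b$ of the expert sets has at most $b$ times their average size and miscoverage at most $\alpha b/(b-1)$. Their examples show that these bounds are essentially tight for majority vote, but do not constrain other rules. They also obtain miscoverage $\alpha$ with a uniformly random threshold, and note that they know no deterministic counterpart. Their online method \cite{coma} reaches $(2,2\alpha)$ under a negative correlation assumption between weights and errors. Hegazy et al.\ \cite{hegazy} derandomize a selection rule by majority vote, again doubling the miscoverage bound.

\paragraph{Other related work.}
Against a comparator that meets its constraint only over the whole horizon, even randomized learners fail \cite{mannor}. Srinivas \cite{srinivas} finds near-optimal size and coverage trade-offs against the best fixed interval of that kind. Our experts are calibrated on every interval, and the obstruction is the lack of randomness alone. The costs of imposing pathwise coverage relative to statistical oracles are studied in \cite{gui,liu}. Uniform mixtures of a few deterministic strategies are known in competitive analysis as barely random algorithms; see \cite{cosson}. Finally, it is classical that deterministic expert selection has linear regret \cite{cbl}. That argument hides the losses and forces the learner to pick an expert, whereas here the sizes are visible and any set may be output.

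\section{Methods and lower bounds}

\subsection{A lower bound for bandwidth pools}

\paragraph{The frontier.}
For $v\in[0,1]$, $1\le n\le N$ and $\nu\ge0$, define
\[
\theta_n(v)=1-\frac1b+\frac{n-1+v}{Nb},\qquad
\psi_\nu(v)=\max_{1\le n\le N}\Bigl(\frac nN-\nu\theta_n(v)\Bigr)_+,\qquad
\Psi(\nu)=\int_0^1\psi_\nu(v)\,dv,
\]
and
\begin{equation}\label{eq:m}
m_N(b)=\min_{\nu\ge0}\{\alpha\nu+\Psi(\nu)\}.
\end{equation}
The $\theta_n$ will be voting thresholds, and $\nu$ will be the price that an adversary pays for expert errors. Appendix~\ref{app:form} computes the minimum.

\begin{proposition}[Closed form]\label{prop:form}
Let $v_0=(1-N(b-1))_+$, $\alpha_-=v_0(2-v_0)/(2Nb)$ and $\alpha_+=v_0(2N-v_0)/(2Nb)$. Then
\[
m_N(b)=\begin{cases}
\sqrt{(b-1)^2+2b\alpha/N}-(b-1),&\alpha\le\alpha_-,\\[2pt]
b\alpha+v_0^2/(2N),&\alpha_-<\alpha<\alpha_+,\\[2pt]
\sqrt{(Nb-1)^2+2Nb\alpha}-(Nb-1),&\alpha\ge\alpha_+.
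\end{cases}
\]
In particular, $m_N(1)=\sqrt{2\alpha/N}$ if $N\le1/(2\alpha)$, and $m_N(1)=\alpha+1/(2N)$ otherwise.
\end{proposition}

When $b\ge1+1/N$ the third case applies, and only the product $Nb$ matters. In that range one more random bit is worth exactly a doubling of the size.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $\alpha,N,b$, distinct bandwidths $h_1,\dots,h_K$, and $\varepsilon>0$. There are positive constants $R_0,\gamma_0,T_0,B_0$, depending only on these quantities, with the following property. For all $R\ge R_0$, $0<\gamma\le\gamma_0$, $T\ge T_0$ and every $N$-procedure, there is a fixed stream in $\mathbb R\times[0,1]$ on which:
\begin{enumerate}
\item[(a)] every expert of the bandwidth pool has $L_{t,i}=U_{t,i}=0$ for all $t$, and $|\sum_{t\in I}(\err_{t,i}-\alpha)|\le B_0$ on every interval $I$;
\item[(b)] the procedure satisfies
\begin{equation}\label{eq:lower}
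\mis+(N+1)\bigl(\size-b\,\omega^\star\bigr)\ \ge\ m_N(b)-\frac bK-\varepsilon.
\end{equation}
\end{enumerate}
For $N=b=1$ the right side can be replaced by $\sqrt{2\alpha}-1/(2K)-\varepsilon$.
\end{theorem}

\paragraph{Outline of the proof.}
The full proof is in Appendix~\ref{app:lower}. To see where $\sqrt{2\alpha}$ comes from, take $N=b=1$ and index a large pool by $u\in[0,1]$. Suppose that the adversary pays $\nu u$ to make a fraction $u$ of the pool err, where $\nu\ge1$. It gives expert $u$ the radius $\min\{\nu u,1\}$. If the procedure outputs $[0,r]$ with $r<1$, an outcome just above $r$ earns the adversary one miss and costs it $r$. Size plus miss minus payment is therefore at least $1$ for every $r$. The average expert has size $1-1/(2\nu)$, and an error rate $\alpha$ corresponds to a payment of $\alpha\nu$ per round. This leaves $\alpha\nu+1/(2\nu)\ge\sqrt{2\alpha}$.

The proof adjusts one price per expert to keep all of them calibrated. It must also make real OLCP experts produce the required radii. To do so, it plants a few calibration points whose weighted quantiles under the $K$ bandwidths take prescribed values.

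\paragraph{Remark on outcomes that react to the set.}
For $N=1$ the construction uses only the sets published up to the current round. If $Y_t$ may depend on the published set $\widehat C_t$, the bound for $N=1$ therefore holds on every sample path of every randomized procedure, including OLCP-Hedge.

\subsection{Sweep-Vote: aggregation with few random bits}

\paragraph{Assumptions.}
The upper bounds apply to any pool with the following two properties.
\begin{itemize}
\item \textbf{Assumption 1 (bounded sizes).} $|\bigcup_iC_{t,i}|\le1$ for all $t$.
\item \textbf{Assumption 2 (calibrated experts).} For a known $B\in[1,T]$, every expert $i$ and every interval $I$ satisfy $\sum_{t\in I}(\err_{t,i}-\alpha)\le B$.
\end{itemize}
By \eqref{eq:cal}, a bandwidth pool with $\gamma\in[1/T,1]$ that is never clipped at $0$ satisfies both, with $B=1/\gamma$.

\paragraph{Vote sets and virtual queues.}
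Given weights $p_t$ in the simplex $\Delta_K$, define
\[
\Gamma_t(\theta)=\Bigl\{y:\sum_ip_{t,i}\one\{y\notin C_{t,i}\}<\theta\Bigr\},
\qquad
\sigma_t(v)=\frac1N\sum_{n=1}^N|\Gamma_t(\theta_n(v))|.
\]
These are the weighted vote sets of \cite{vote}. Let $\nu^\star$ attain the minimum in \eqref{eq:m}, and put
\[
z_t(v)=\Bigl(\sigma_t(v)-\int_0^1\sigma_t,\ \ \psi_{\nu^\star}(v)-\Psi(\nu^\star)\Bigr).
\]
Algorithm~\ref{alg} changes $p_t$ rarely, as in \cite{blum}. Its branches use equally spaced thresholds with a common offset $v_t$. Two queues choose this offset so that it does as well as a uniformly random one, which is an application of Blackwell's method \cite{blackwell}.

\begin{algorithm}[t]
\caption{Sweep-Vote}\label{alg}
\begin{algorithmic}[1]
\Require $\alpha,N,b,B,T$
\State Split the rounds into $M=\lceil(T/B)^{2/3}\rceil$ consecutive blocks of length at most $\lceil T/M\rceil$
\State Set $\mathcal Q(0)=(0,0)$
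\For{$t=1,\dots,T$}
\State If $t$ starts a block, set $p_{t,i}\propto\exp\bigl(-T^{-1}\sqrt{2M\ln K}\sum_{j<t}\omega_{j,i}\bigr)$; otherwise $p_t=p_{t-1}$
\State Receive the expert sets and choose $v_t\in(0,1]$ minimizing $\langle\mathcal Q(t-1),z_t(v)\rangle$
\State Let branch $n$ output $\Gamma_t(\theta_n(v_t))$
\State Set $\mathcal Q(t)=(\mathcal Q(t-1)+z_t(v_t))_+$, coordinatewise
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Guarantee.}
The following bounds are proved in Appendix~\ref{app:upper}.

\begin{theorem}[Size and miscoverage of Sweep-Vote]\label{thm:upper}
Let $\zeta=(B/T)^{1/3}$. On every stream satisfying Assumptions 1--2, Algorithm~\ref{alg} has
\[
\size\le b\,\omega^\star+b\zeta\sqrt{2\ln K}+\sqrt{2/T},
\qquad
\mis\le m_N(b)+2\zeta/\alpha+\sqrt{2/T}.
\]
\end{theorem}

\paragraph{Remark on fixed thresholds.}
The number $m=m_1(b)$ solves $m^2+2(b-1)m=2b\alpha$. Dropping $m^2$ gives the fixed-threshold bound $\alpha b/(b-1)$, so the improvement is strict for every $b>1$. At $b=1$ the fixed-threshold bound is vacuous. For nested experts, every output of Sweep-Vote is one of the expert sets.

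\subsection{Nominal coverage: the exact size ratio}

At the endpoint $m=\alpha$ the answer is exact for every $K$. The proof is in Appendix~\ref{app:valid}.

\begin{theorem}[Price of nominal coverage]\label{thm:valid}
Let $b^\star=1+(K-1)/N$ and $\zeta=(B/T)^{1/3}$.
\begin{enumerate}
\item[(i)] There is an $N$-procedure with $\mis\le\alpha+2\zeta$ and $\size\le b^\star(\omega^\star+\zeta\sqrt{2\ln K})$ on every stream satisfying Assumptions 1--2.
\item[(ii)] If $1\le b<b^\star$, then Theorem~\ref{thm:lower} also holds with the right side of \eqref{eq:lower} replaced by
\[
\alpha+\frac{\alpha}{2N^2K}\Bigl(1-\frac b{b^\star}\Bigr)-\varepsilon.
\]
\end{enumerate}
\end{theorem}

The upper and lower bounds meet on a common class of streams. Fix $K$ distinct bandwidths, and let $R\to\infty$, $\gamma\to0$ and $T\gamma\to\infty$ as $T\to\infty$. This includes the step size $\gamma=1/(2\sqrt T)$ of \cite{lai}. Call $(b,m)$ \emph{attainable} if some sequence of $N$-procedures has $\size\le b\,\omega^\star+o(1)$ and $\mis\le m+o(1)$, uniformly over the streams on which no level in the bandwidth pool is ever clipped.

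\begin{corollary}\label{cor}
The pair $(b,m_N(b))$ is attainable, and no pair with $m<m_N(b)-b/K$ is. The pair $(b,\alpha)$ is attainable if and only if $b\ge1+(K-1)/N$.
\end{corollary}

\begin{proof}
Apply the upper bounds with $B=1/\gamma$, so that $\zeta\to0$. For each $\varepsilon>0$, the conditions of the lower bounds hold once $T$ is large.
\end{proof}

\section{Numerical values}

Table~\ref{tab} evaluates Proposition~\ref{prop:form} at $\alpha=0.1$. The cost is already substantial for $K=5$, the pool size in the experiments of \cite{lai}. In the setting of Corollary~\ref{cor}, a deterministic procedure that matches the best size has worst-case miscoverage at least $\sqrt{0.2}-0.1>0.34$. One that keeps $90\%$ coverage has worst-case size ratio at least $5$. Reducing that ratio to $1.1$ takes exactly $40$ seeds.

\begin{table}[h]
\centering
\caption{Miscoverage $m_N(b)$ at $\alpha=0.1$. The first row is the bound $\alpha b/(b-1)$ of \cite{vote}.}\label{tab}
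\begin{tabular}{lccc}
\toprule
&$b=1$&$b=1.5$&$b=2$\\
\midrule
Fixed threshold&none&0.300&0.200\\
\midrule
$N=1$&0.447&0.242&0.183\\
$N=2$&0.316&0.145&0.130\\
$N=4$&0.224&0.119&0.113\\
$N=16$&0.131&0.104&0.103\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and future work}

No fixed number of random bits gives both nominal coverage and the size of the best bandwidth on all streams. We have found the trade-off up to $b/K$, and exactly at nominal coverage. The exact curve for fixed $K$ and $m>\alpha$ remains open, and we have not optimized the vanishing terms in the upper bounds. The hard streams are adversarial, so they do not rule out good deterministic aggregation of stationary data. They also use widely spread raw covariates. We do not treat the within-window standardization and the bandwidth rule used in the experiments of \cite{lai}.

\appendix

\section{Proof of Proposition~\ref{prop:form}}\label{app:form}

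The expression $n/N-\nu\theta_n(v)$ is affine in $n$ with slope $(1-\nu/b)/N$. Hence
\begin{equation}\label{eq:psi}
\psi_\nu(v)=\bigl(1/N-\nu\theta_1(v)\bigr)_+\quad(\nu\ge b),
\qquad
\psi_\nu(v)=\bigl(1-\nu\theta_N(v)\bigr)_+\quad(\nu\le b).
\end{equation}
Put $c=N(b-1)$ and $A_n(w)=\int_0^w\theta_n$, so that
\[
A_1(w)=\frac{2cw+w^2}{2Nb},\qquad A_N(w)=\frac{2(Nb-1)w+w^2}{2Nb},\qquad A_1(v_0)=\alpha_-,\qquad A_N(v_0)=\alpha_+.
\]
For all $\nu\ge0$, $w\in[0,1]$ and $n$,
\begin{equation}\label{eq:dual}
\Psi(\nu)\ge wn/N-\nu A_n(w).
\end{equation}
Equality holds if $n$ is the index selected in \eqref{eq:psi} and $\nu\theta_n(w)=n/N$.

If $\alpha\le\alpha_-$, choose $w\in(0,v_0]$ with $A_1(w)=\alpha$. Then \eqref{eq:dual} gives $\alpha\nu+\Psi(\nu)\ge w/N$, with equality at $\nu=b/(c+w)\ge b$. Solving for $w$ gives the first formula.

If $\alpha\ge\alpha_+$, choose $w\in[v_0,1]$ with $A_N(w)=\alpha$. This is possible because $A_N(1)\ge1/2$. Then $\alpha\nu+\Psi(\nu)\ge w$, with equality at $\nu=Nb/(N-1+c+w)\le b$. This gives the third formula.

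Otherwise $v_0>0$, and \eqref{eq:dual} is an equality at $w=v_0$, $\nu=b$ for both $n=1$ and $n=N$. Take the convex combination of these two inequalities in which $\nu$ has coefficient $-\alpha$. It shows that $\nu=b$ is a minimizer in \eqref{eq:m}. Finally, $\Psi(b)=N^{-1}\int_0^1(v_0-v)_+\,dv=v_0^2/(2N)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Rescale the responses to $\mathcal Y=[0,G]$, where $G=N+1$. The OLCP sets rescale with them, and the left side of \eqref{eq:lower} becomes $\mis+\size-b\,\omega^\star$.

\pfstep{Step 1: A one-round game.}
Let the expert sets be $[0,r_i]$ with $r\in[0,1]^K$, and write $e(y)_i=\one\{y>r_i\}$. The $N$ sets of the procedure define a measurable function $f:[0,G]\to\{0,1/N,\dots,1\}$, the fraction of them that miss $y$. Their mean size is $\int_0^G(1-f)$. For prices $\pi\in\mathbb R^K$ and weights $p\in\Delta_K$, put
\[
\nu=\sum_i\pi_i,\qquad g=\max_y\{f(y)-\langle\pi,e(y)\rangle\},\qquad
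W=\int_0^G(1-f)+g+\alpha\nu-b\langle p,r\rangle.
\]
The maximum is over finitely many values. No expert errs at $y=0$, and all err on $(1,G]$. Thus $g\ge f(0)$, and $f\le g+\nu$ on $(1,G]$. Since $f<1$ implies $f\le1-1/N$, we obtain
\begin{equation}\label{eq:facts}
g\ge0,\qquad g+\nu\ge0,\qquad g+\nu<1\ \Longrightarrow\ \int_0^G(1-f)\ge1.
\end{equation}

Call a number $m_0$ \emph{forced} if there are $p\in\Delta_K$ and a finite set $\mathcal V\subset[0,1]$, with at least two elements, such that the following holds. For every $\pi\in\mathbb R^K$ there is $r\in\mathcal V^K$ with $W\ge m_0$ for all $f$. Steps 2 and 3 turn a forced number into a hard stream, and Step 4 finds a forced number.

\pfstep{Step 2: Calibration points that prescribe all $K$ radii.}

\begin{lemma}\label{lem:anchor}
Let $\mathcal V\subset[0,1]$ be finite. There is $\delta\in(0,\alpha/3)$ such that every $r\in\mathcal V^K$ has a finite list $\mathcal A_r$ of points $(x,y)\in[-1,0]\times[0,G]$ with the following property. For each $i$, the distribution function $F_i$ of the $y$-values, with weights proportional to $e^{x/h_i}$, satisfies
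\[
F_i(r_i-)\le1-\alpha-2\delta,\qquad F_i(r_i)\ge1-\alpha+2\delta.
\]
\end{lemma}

\begin{proof}
Write $\mathcal V=\{a_0<\dots<a_J\}$, $a_{J+1}=G$ and $r_i=a_{j_i}$. Define $\mu_0,\dots,\mu_{J+1}\in\mathbb R^K$ by
\[
\mu_{0,i}=1-\alpha+3\delta-6\delta j_i,\qquad
\mu_{j,i}=6\delta\quad(1\le j\le J),\qquad
\mu_{J+1,i}=\alpha-3\delta-6\delta(J-j_i).
\]
For each $i$ these masses sum to $1$. Their sum over $j\le j_i$ is $1-\alpha+3\delta$, and their sum over $j<j_i$ is $1-\alpha-3\delta$ or $0$.

Let $x_k=-(k-1)/K$ for $1\le k\le K$. The matrix $(e^{x_k/h_i})_{i,k}$ is a Vandermonde matrix with distinct nodes $e^{-1/(Kh_i)}$. Dividing each row by its sum gives an invertible matrix $P$ with $P\one=\one$. Thus $P^{-1}\mu_j=6\delta\one$ for $1\le j\le J$. Also $P^{-1}\mu_0\to(1-\alpha)\one$ and $P^{-1}\mu_{J+1}\to\alpha\one$ as $\delta\to0$. Fix $\delta$ so small that all these vectors are positive for each of the finitely many $r$.

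Let $\mathcal A_r$ contain $\lceil\Lambda(P^{-1}\mu_j)_k\rceil$ copies of $(x_k,a_j)$, for all $j$ and $k$. As $\Lambda\to\infty$, the normalized weight of $a_j$ under bandwidth $h_i$ tends to $(PP^{-1}\mu_j)_i=\mu_{j,i}$. Take $\Lambda$ large enough that all partial sums are within $\delta$ of their limits.
\end{proof}

\pfstep{Step 3: From one round to a stream.}

\begin{lemma}\label{lem:stream}
If $m_0$ is forced, then Theorem~\ref{thm:lower} holds with $m_0-\varepsilon$ on the right side of \eqref{eq:lower}.
\end{lemma}

\begin{proof}
Take $p$ and $\mathcal V$ from the definition, and $\delta$ and $\mathcal A_r$ from Lemma~\ref{lem:anchor}. The stream is a sequence of episodes. Each has $\ell_1$ planting rounds, then $\ell_2$ game rounds, then $\ell_3$ repair rounds. Here $\ell_2$ is a large constant chosen below, $c_0=G+1+|m_0|$, and
\[
\ell_1=\sum_{r\in\mathcal V^K}\#\mathcal A_r,\qquad
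\ell_3=\Bigl\lceil\frac{\ell_1+\sqrt{2c_0+K}\,\ell_2^{3/4}}{\alpha}\Bigr\rceil,\qquad
\ell=\ell_1+\ell_2+\ell_3.
\]
Set $R_0=\ell$, $\gamma_0=\delta/(\ell+1)$ and $B_0=2(\ell+1)$.

Let $D_{t,i}=\sum_{j\le t}(\err_{j,i}-\alpha)$. We show by induction that $|D_{t,i}|\le1$ whenever an episode is about to begin. Given this, $|D_{t,i}|\le\ell+1$ throughout that episode. Hence no level is clipped, and $\alpha_{t+1,i}=\alpha-\gamma D_{t,i}$ stays within $\delta$ of $\alpha$. Part (a) will therefore follow from the induction.

\emph{Planting rounds.}
Let $\Delta=1+\ln(R/\delta)\max_ih_i$. Give each pair (episode, $r$) its own site $\xi$, the sites being distinct integer multiples of $3^{\ell+1}\Delta$. The planting rounds present the points $(\xi+x,y)$ for $(x,y)\in\mathcal A_r$, for every $r$. Since $R\ge\ell$, these points remain in the window until the episode ends.

To request the radii $r$ on a later round $t$, the $j$th of the episode, present the covariate
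\[
X_t=\xi+3^{\ell-j}\Delta,
\]
where $\xi$ is the current site of $r$. The points planted at $\xi$ lie to the left of $X_t$, within distance $X_t-\xi+1$, and their weights are proportional to $e^{x/h_i}$.

Every other point in the window is at distance at least $X_t-\xi+\Delta$. Indeed, earlier requests at this site are at distance at least $2\cdot3^{\ell-j}\Delta$, and points at other sites are at distance at least $7\cdot3^{\ell-1}\Delta$. The total weight of the other points is thus at most $Re^{-(\Delta-1)/h_i}\le\delta$ times that of the planted ones. They change the distribution function by less than $\delta$, so
\[
F_{t,i}(r_i-)<1-\alpha-\delta\le1-\alpha_{t,i}\le1-\alpha+\delta<F_{t,i}(r_i).
\]
Therefore $C_{t,i}=[0,r_i]$ for every $i$.

\emph{Game rounds.}
Start with $\pi^{(1)}=0$. On the $k$th game round, request the radii that the definition of a forced number assigns to $\pi^{(k)}$. The branches are deterministic, so the stream so far determines their function $f$. Choose $Y_t$ attaining the maximum that defines $g$. Update the prices by gradient ascent:
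\[
d_k=e_t-\alpha\one,\qquad \pi^{(k+1)}=\pi^{(k)}+d_k/\sqrt{\ell_2}.
\]
On any round, let $Z_t$ be the mean size of the $N$ sets, plus their mean error, minus $b\langle p,\omega_t\rangle$. Always $-bG\le Z_t\le G+1$. On a game round, $W\ge m_0$ says that
\begin{equation}\label{eq:Z}
Z_t\ge m_0+\langle\pi^{(k)},d_k\rangle.
\end{equation}
In particular, $\langle\pi^{(k)},d_k\rangle\le c_0$. Expanding the update gives
\[
\|\pi^{(\ell_2+1)}\|_2^2=\frac2{\sqrt{\ell_2}}\sum_k\langle\pi^{(k)},d_k\rangle+\frac1{\ell_2}\sum_k\|d_k\|_2^2.
\]
The last term is at most $K$. The left side is therefore between $0$ and $2c_0\sqrt{\ell_2}+K$, and
\begin{equation}\label{eq:game}
\sum_k\langle\pi^{(k)},d_k\rangle\ge-\frac K2\sqrt{\ell_2},
\qquad
\Bigl\|\sum_kd_k\Bigr\|_2\le\sqrt{2c_0+K}\,\ell_2^{3/4}.
\end{equation}

\emph{Repair rounds.}
By \eqref{eq:game}, each $|D_{t,i}|$ is at most $1+\alpha\ell_3$ after the game rounds. Fix $a<a'$ in $\mathcal V$. On a repair round, request $r_i=a$ if $D_{t-1,i}<0$ and $r_i=a'$ otherwise, and set $Y_t=a'$. Expert $i$ then errs exactly when $D_{t-1,i}<0$. So $|D_{t,i}|$ falls by at least $\alpha$ per round until it is at most $1$, and it then stays at most $1$. This completes the induction.

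\emph{Averaging.}
By \eqref{eq:Z} and \eqref{eq:game}, the sum of $Z_t$ over an episode is at least
\[
m_0\ell_2-\tfrac K2\sqrt{\ell_2}-bG(\ell_1+\ell_3).
\]
Since $\ell_1$ is fixed and $\ell_3=O(\ell_2^{3/4})$, this is at least $(m_0-\varepsilon/2)\ell$ for large $\ell_2$. Fix such an $\ell_2$. A final incomplete episode contributes at least $-bG\ell$, so $T^{-1}\sum_tZ_t\ge m_0-\varepsilon$ for all $T$ beyond some $T_0$. Finally, $T^{-1}\sum_t\langle p,\omega_t\rangle\ge\omega^\star$, which gives part (b).
\end{proof}

\pfstep{Step 4: Radii that force the frontier.}
Let $p$ be uniform and $\mathcal V=\{0,1/J,\dots,1\}$. We show that $m_N(b)-b/K-b/J$ is forced. Fix $\pi$, and relabel the experts so that $\pi_1\le\dots\le\pi_K$.

If $\nu\le0$, take $r=0$. Then $W\ge\int(1-f)+g+\nu\ge1$ by \eqref{eq:facts}, and $m_N(b)\le\Psi(0)=1$.

If $\nu>0$, define
\[
(u',u'')=\begin{cases}
\bigl(1-1/b,\ 1/(N\nu)\bigr),&\nu\ge b,\\
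\bigl(1-1/(Nb),\ \min\{1,1/\nu\}\bigr),&\nu<b.
\end{cases}
\]
If $u''\le u'$, then $\Psi(\nu)=0$ by \eqref{eq:psi}, and $r=0$ gives $W\ge\alpha\nu\ge m_N(b)$. Assume from now on that $u'<u''$, and put
\[
\lambda=N\nu(u''-u'),\qquad \rho(u)=\min\{N\nu(u-u')_+,\ \lambda\}.
\]
In both cases $u''\le1$ and $\lambda\le1$. Let $r_j$ be $\rho(j/K)$ rounded up to $\mathcal V$. Since $\rho$ is nondecreasing,
\begin{equation}\label{eq:mean}
\langle p,r\rangle\le\bar\rho+\frac1K+\frac1J,
\qquad\text{where}\quad
\bar\rho=\int_0^1\rho=N\nu\int_{u'}^{u''}(1-u)\,du.
\end{equation}
At $y\in(0,\lambda]$, the experts that err are $1,\dots,j$ for some $j\ge0$ with $j/K\le u'+y/(N\nu)$. They have the $j$ smallest prices, whose sum is at most $\nu j/K$. Hence
\begin{equation}\label{eq:f}
f(y)\le g+\nu u'+y/N\qquad(0<y\le\lambda).
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
g+\int_0^G(1-f)-b\bar\rho\ge\Psi(\nu).
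\end{equation}

\emph{Case $\nu\ge b$.}
Here $N\nu u'=1-\lambda$. As $Nf$ is an integer, \eqref{eq:f} gives $Nf(y)\le\lfloor Ng+1-\lambda+y\rfloor$. Using $g\ge0$ and the identity $\int_0^1\lfloor x+w\rfloor\,dw=x$, we get
\[
\int_0^\lambda f\le\frac1N\int_0^1\lfloor Ng+w\rfloor\,dw=g.
\]
The left side of \eqref{eq:claim} is therefore at least
\[
\lambda-b\bar\rho=N\nu b\int_{u'}^{u''}(u-u')\,du
=N\nu b\int_{u'}^{u''}(u''-u)\,du
=Nb\int_{u'}^{u''}\Bigl(\frac1N-\nu u\Bigr)du.
\]
This equals $\Psi(\nu)$ by \eqref{eq:psi} and the substitution $u=\theta_1(v)$, whose range $[u',u'+1/(Nb)]$ contains $u''$.

\emph{Case $\nu<b$.}
We first show that $g+\int(1-f)\ge1-\nu u'$. If $g+\nu<1$, this follows from \eqref{eq:facts}. Otherwise $1-g\le\min\{\nu,1\}=\nu u''$, so $y_0=N(1-g-\nu u')$ is at most $\lambda$. By \eqref{eq:f}, $f(y)<1$ for $0<y<y_0$. Thus $\int(1-f)\ge y_0/N$, as required.

Next substitute $u=\theta_N(v)$ in \eqref{eq:psi} and integrate by parts. Since $Nb(1-u')=1$ and $(1-u'')(1-\nu u'')=0$,
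\[
\Psi(\nu)=Nb\int_{u'}^{u''}(1-\nu u)\,du=1-\nu u'-N\nu b\int_{u'}^{u''}(1-u)\,du=1-\nu u'-b\bar\rho.
\]
This proves \eqref{eq:claim}.

\pfstep{Step 5: Conclusion.}
By \eqref{eq:mean} and \eqref{eq:claim},
\[
W\ge\alpha\nu+\Psi(\nu)-\frac bK-\frac bJ\ge m_N(b)-\frac bK-\frac bJ.
\]
Take $J\ge2b/\varepsilon$ and apply Lemma~\ref{lem:stream} with $\varepsilon/2$.

If $N=b=1$, then $u'=0$, so $\rho$ is concave with $\rho(0)=0$. The trapezoid rule gives $K^{-1}\sum_{j=1}^K\rho(j/K)\le\bar\rho+1/(2K)$. Using this in \eqref{eq:mean} proves the last assertion of the theorem. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\pfstep{Step 1: The block weights.}
For $M$ loss vectors in $[0,1]^K$, exponential weights with rate $\sqrt{8\ln K/M}$ has regret at most $\sqrt{(M/2)\ln K}$ \cite[Theorem~2.2]{cbl}. Our blocks have length at most $2T/M$, and $p_t$ is this algorithm run on the block sums of $\omega_t$ divided by $2T/M$. Also, $p_t$ is constant on each block, so Assumption~2 bounds the block sum of $\langle p_t,e_t\rangle-\alpha$ by $B$. Since $\zeta^{-2}\le M\le2\zeta^{-2}$,
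\begin{equation}\label{eq:block}
\frac1T\sum_t\langle p_t,\omega_t\rangle\le\omega^\star+\zeta\sqrt{2\ln K},
\qquad
\frac1T\sum_t\langle p_t,e_t\rangle\le\alpha+\frac{BM}T\le\alpha+2\zeta.
\end{equation}

\pfstep{Step 2: The queues.}
The function $\sigma_t$ is a left-continuous step function with finitely many steps, and $\psi_{\nu^\star}$ is nonincreasing. The minimum defining $v_t$ is thus attained at the right endpoint of a step.

Both functions take values in $[0,1]$. For $\sigma_t$ this follows from Assumption~1, since $\Gamma_t(\theta)\subseteq\bigcup_iC_{t,i}$ for $\theta\le1$. Hence $\|z_t\|_2^2\le2$. As $\int_0^1z_t=0$, we have $\langle\mathcal Q(t-1),z_t(v_t)\rangle\le0$, and so $\|\mathcal Q(t)\|_2^2\le\|\mathcal Q(t-1)\|_2^2+2$. Each coordinate of $\sum_tz_t(v_t)$ is at most the same coordinate of $\mathcal Q(T)$, and therefore at most $\sqrt{2T}$.

\pfstep{Step 3: Size bound.}
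The ranges of $\theta_1,\dots,\theta_N$ tile $[1-1/b,1]$. By Fubini's theorem,
\[
\int_0^1\sigma_t=b\int_{1-1/b}^1|\Gamma_t(\theta)|\,d\theta\le b\int_0^1|\Gamma_t(\theta)|\,d\theta=b\langle p_t,\omega_t\rangle.
\]
Since $\size=T^{-1}\sum_t\sigma_t(v_t)$, Step~2 and \eqref{eq:block} give the first bound.

\pfstep{Step 4: Miscoverage bound.}
The $N$ output sets increase with the branch index. If exactly $n\ge1$ of them miss $Y_t$, then $\langle p_t,e_t\rangle\ge\theta_n(v_t)$, and so
\[
n/N\le\psi_{\nu^\star}(v_t)+\nu^\star\langle p_t,e_t\rangle.
\]
This also holds for $n=0$. Averaging over $t$, Step~2 and \eqref{eq:block} give
\[
\mis\le\Psi(\nu^\star)+\nu^\star(\alpha+2\zeta)+\sqrt{2/T}.
\]
Finally, $\alpha\nu^\star+\Psi(\nu^\star)=m_N(b)\le1$, so $\nu^\star\le1/\alpha$. \qed

\section{Proof of Theorem~\ref{thm:valid}}\label{app:valid}

\pfstep{Step 1: Upper bound.}
Use the block weights $p_t$ of Algorithm~\ref{alg}, rounded down as in Jefferson's apportionment method \cite{balinski}. The integer $\sum_i\lfloor(N+K-1)p_{t,i}\rfloor$ exceeds $N-1$. For each block we can therefore fix integers $0\le n_i\le(N+K-1)p_{t,i}$ with sum $N$. Let $n_i$ branches copy expert $i$ throughout the block.

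The mean size on round $t$ is at most $b^\star\langle p_t,\omega_t\rangle$. By Assumption~2, the mean errors on a block sum to at most $\alpha$ times its length plus $B$. Part (i) now follows as in \eqref{eq:block}.

\pfstep{Step 2: Lower bound.}
We use the game of Appendix~\ref{app:lower}. Put
\[
k_1=N,\quad k_2=\dots=k_K=1,\qquad p_i=\frac{k_i}{Nb^\star},\qquad \tau=\frac\alpha{2NK},\qquad\mathcal V=\{0,\tau\}.
\]
By Lemma~\ref{lem:stream}, it suffices to show that $m_0=\alpha+\tau(1-b/b^\star)/N$ is forced.

Given $\pi$, the numbers $N\pi_i-k_i+1$ sum to $1+N(\nu-1)$. Choose $i$ with
\begin{equation}\label{eq:pick}
N\pi_i\ge k_i-1+\frac{1+N(\nu-1)}K.
\end{equation}
Give expert $i$ radius $\tau$ and all others radius $0$. Then $b\langle p,r\rangle=\tau(b/b^\star)k_i/N\le\tau$. Let $d=g+\nu-1$. By \eqref{eq:facts},
\[
g+\alpha\nu=\alpha(1+d)+(1-\alpha)g\ge0.
\]

If $d<0$, then \eqref{eq:facts} gives $W\ge1-\tau\ge\alpha+\tau\ge m_0$.

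If $d\ge0$, then $g+\alpha\nu\ge\alpha+\alpha(d+g)$, because $\alpha\le1/2$. When $d+g\ge1/(NK)$, this gives $W\ge\alpha+2\tau-\tau\ge m_0$.

It remains to treat $d\ge0$ and $d+g<1/(NK)$. At $y\in(0,\tau]$ all experts except $i$ err. By \eqref{eq:pick} and $\nu-1=d-g$,
\[
Nf(y)\le N(g+\nu-\pi_i)\le N-k_i+1+\frac{N(K-1)d+Ng-1}K<N-k_i+1.
\]
Since $Nf(y)$ is an integer, $1-f\ge k_i/N$ on $(0,\tau]$. Therefore
\[
W\ge\alpha+\frac{\tau k_i}N\Bigl(1-\frac b{b^\star}\Bigr)\ge m_0.
\]
This proves part (ii). \qed

\end{document}
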